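# Convolutive Blind Source Separation: Identification Conditions and a Sharp Bound on Source Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent vector analysis (IVA) was introduced to separate convolutive mixtures, but its identification conditions concern finitely many frequency bins. In this paper, we give necessary and sufficient identification conditions for the convolutive model itself. The sources need only have bounded and boundedly invertible covariances. They may be nonlinear and nonstationary, and the filters may be infinite and noncausal. The conditions become explicit when the sources have bounded moments of some order above two and strong mixing coefficients $O(e^{-\rho(\tau)})$, for a regular rate $\rho$ with $\int_1^\infty\rho(\tau)\tau^{-2}d\tau=\infty$. In particular, such sources, if stationary, are identifiable if and only if at most one is Gaussian. This bound on memory is sharp: whenever the integral converges, there are stationary non-Gaussian sources that cannot be identified. With moments of all orders, the mixing filters of non-Gaussian sources remain identifiable in unknown Gaussian noise and with more sources than sensors.

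## I. Motivation and Introduction

Blind source separation (BSS) of convolutive mixtures arises whenever independent signals reach an array of sensors through unknown filters. The usual method adjusts a matrix of demixing filters until its outputs are independent. For instantaneous mixtures, the method is justified by Comon's theorem: the outputs are then the sources, provided at most one source is Gaussian [2]. Convolutive versions of this theorem exist for sources that are filtered independent and identically distributed (iid) sequences. Speech, coded signals and volatility models are not of that kind.

We consider the general problem. *For which sources does independence of the outputs force separation, up to a filter on each source and one permutation common to all frequencies?* To our knowledge, only sufficient conditions have been available.

Our starting point is the analysis of IVA by Anderson, Fu, Phlypo and Adalı [1]. They show that a singular Fisher information matrix forces the score function of a source to be linear on a subset $\alpha$ of the datasets. The source then has an independent Gaussian component on $\alpha$. They name convolutive BSS as an application but do not study its identifiability, and a model with finitely many bins only approximates it.

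We carry their idea over to the exact model, where $\alpha$ is a measurable set of frequencies and the score is taken from the characteristic function. The continuum adds a new effect: a non-Gaussian source can split in frequency only if it has sufficiently long memory in time.

Section II reviews earlier results, Section III fixes notation, and Section IV formulates the problem. Section V gives the general identification conditions. Section VI makes them explicit under a bound on memory, and Section VII treats underdetermined and noisy mixtures. Section VIII shows that the bound is sharp and gives examples. The last section lists what remains open.

## II. Review of Existing Identification Results

We group earlier results by what they assume about the sources.

### A. Independent samples

The instantaneous theory rests on the Darmois–Skitovich theorem [2], [3]. A recent account, covering noise and underdetermined mixtures, is [4]. Convolutive mixtures of iid sources are identified in [5], [6]. In [7], serial independence is weakened to independence up to the third or fourth order. These results use serial independence, and in return they also fix the filter on each source.

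### B. Sample-to-sample dependence

The closest results are those for stationary sources that need not be linear processes. Yellin and Weinstein [8], Simon, Loubaton and Jutten [9], and Castella and Moreau [10] give sufficient conditions based on nondegenerate cumulants or polyspectra of a chosen order. Pham [11] develops the mutual information rate as a separation criterion. Second-order conditions exist for finite impulse response mixtures of colored [12] or nonstationary [13] sources. The conditions below are also necessary, and they assume neither a particular nonzero cumulant nor a finite impulse response.

### C. Dependence across frequency

Separating each frequency bin on its own leaves an unknown permutation in every bin. IVA removes these permutations by using dependence between bins [14], [15]. Our Definition 1 adapts the two definitions of [1].

Our Lemma 1 plays the role of the linear score lemma of [1]. It is also a Hilbert space counterpart of the uniqueness theorem for independent subspaces of Gutch and Theis [16]. The use of the Hessian of the log characteristic function follows [16], [17].

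## III. Mathematical Preliminaries

We write $\ell^2$ for the real square-summable sequences on $\mathbb Z$, complexified when needed, and $\hat u(\omega)=\sum_tu(t)e^{-i\omega t}$. The normalized Lebesgue measure of $\alpha\subset\mathbb T=\mathbb R/2\pi\mathbb Z$ is $|\alpha|$. Null sets of frequencies are ignored.

A *filter* is a bounded measurable function with $h(-\omega)=\bar h(\omega)$. It acts on $\ell^2$ by multiplying $\hat u$, and its adjoint is $\bar h$. It is *invertible* if $1/h$ is bounded. A *band* is a measurable set $\alpha=-\alpha$, and its indicator $1_\alpha$ is a filter. A band is *proper* if $0<|\alpha|<1$.

All processes are real with zero mean. If the covariance matrix $R(t,t')=E\{s(t)s(t')\}$ is bounded on $\ell^2$, then $s[u]=\sum_tu(t)s(t)$ converges in mean square for $u\in\ell^2$. The filtered process is defined by $(hs)[u]=s[\bar hu]$ and has covariance $hR\bar h$.

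To avoid two meanings of "mixing", we call Rosenblatt's strong mixing coefficient the *memory* of $s$:
$$\mu(\tau)=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|.$$
The supremum is over $t\in\mathbb Z$, $A\in\sigma(s(j):j\le t)$ and $B\in\sigma(s(j):j\ge t+\tau)$.

A *rate* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(e^x)$ is convex in $x$ and $\rho(\tau)/\log\tau\to\infty$. It is *quasi-analytic* if
$$\int_1^\infty\frac{\rho(\tau)}{\tau^2}\,d\tau=\infty.\tag{1}$$
Both notions are preserved when $\rho(\tau)$ is replaced by $c\rho(c'\tau)$ with $c,c'>0$.

We use four classical facts.

**(F1)** (Davydov [18].) Let $U,V$ be complex random variables, measurable for the two $\sigma$-algebras above, and let $1/p+1/q<1$. Then $|E\{UV\}-E\{U\}E\{V\}|\le c\,\mu(\tau)^{1-1/p-1/q}\|U\|_p\|V\|_q$, where $c$ is an absolute constant.

**(F2)** (Denjoy–Carleman.) Let $f_k=O(e^{-\rho(|k|)})$ for a quasi-analytic rate. If $\sum_kf_ke^{ik\theta}$ has infinitely many zeros in $\mathbb T$, then every $f_k$ is zero. Appendix A derives this form from the standard one.

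**(F3)** (Wiener–Ditkin [19, Thm. 7.2.4].) Let $\mathcal I$ be a closed ideal of the convolution algebra $\ell^1(\mathbb Z)$. If the Fourier transforms of its members have finitely many common zeros, then $\mathcal I$ contains every $z\in\ell^1$ whose transform vanishes at those zeros.

**(F4)** (Marcinkiewicz; see [4, Thm. 3.17 and the discussion after it].) A random variable with all moments and only finitely many nonzero cumulants is Gaussian.

## IV. Convolutive BSS Problem Formulation

A *source* is a process whose covariance is bounded and has a bounded inverse on $\ell^2$. For a stationary process, this says that the spectral density is bounded above and away from zero. There are $N\ge2$ independent sources $s_n$ with covariances $R_n$, and we observe
$$\mathbf x=\mathbf A\mathbf s.\tag{2}$$
Here $\mathbf A$ is an $L\times N$ matrix of filters that has a left inverse $\mathbf A^+$, also a matrix of filters.

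Call a square matrix of filters *trivial* if it is the product of a constant permutation matrix and a diagonal matrix of invertible filters. The sources are *identifiable* if, in every model $\mathbf A'\mathbf s'$ of the form (2) with the same law as $\mathbf x$, the matrix $\mathbf A'$ equals $\mathbf A$ times a trivial matrix.

The covariance operator of $\mathbf x$ has the same range as $\mathbf A$, and likewise the same range as $\mathbf A'$. Hence $\mathbf A=\mathbf A'\mathbf G$, where $\mathbf G=\mathbf A'^+\mathbf A$ has the inverse $\mathbf A^+\mathbf A'$. In particular, the two models have equally many sources, and $\mathbf G\mathbf s$ has the law of $\mathbf s'$. Conversely, if $\mathbf G$ is invertible and $\mathbf G\mathbf s$ has independent components, then $(\mathbf A\mathbf G^{-1})(\mathbf G\mathbf s)$ is a model for $\mathbf x$.

Thus the sources are identifiable if and only if (iff) *every invertible $\mathbf G$ for which $\mathbf y=\mathbf G\mathbf s$ has independent components is trivial.*

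## V. Convolutive BSS Identification Conditions

The conditions concern the ways in which a single source can be split in frequency.

**Definition 1 ($\alpha$-independent, $\alpha$-Gaussian).** Let $\alpha$ be a band. A source $s$ is *$\alpha$-independent* if the processes $1_\alpha s$ and $1_{\alpha^c}s$ are independent. It has an *$\alpha$-Gaussian component* if, in addition, $1_\alpha s$ is Gaussian.

For a stationary source the two parts are always uncorrelated, so the definition is then a condition on higher-order dependence.

**Theorem 1 (Convolutive Nonidentifiability).** *The sources are not identifiable iff at least one of the following holds.*

*(i) There are $n\ne n'$, a band with $|\alpha|>0$, and an invertible filter $h$, such that $s_n$ and $s_{n'}$ have $\alpha$-Gaussian components and $1_\alpha hs_n$ has the same covariance as $1_\alpha s_{n'}$.*

*(ii) There is an $N\times N$ array of bands $\alpha_{mn}$, at least one of them proper, such that every row and every column is a partition of $\mathbb T$, and $s_n$ is $\alpha_{mn}$-independent for all $m,n$.*

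*Proof.* Under (i), leave the other sources unchanged and put
$$y_n=1_{\alpha^c}s_n+1_\alpha(hs_n+s_{n'}),\qquad y_{n'}=1_{\alpha^c}s_{n'}+1_\alpha(hs_n-s_{n'}).$$
The sum and difference of two independent Gaussian processes with equal covariance are independent, so the outputs are independent.

Under (ii), the characteristic function of $s_n$ factors across each $\alpha_{mn}$, and hence over the partition $\alpha_{1n},\dots,\alpha_{Nn}$. The $N^2$ processes $1_{\alpha_{mn}}s_n$ are therefore independent, and so are the outputs $y_m=\sum_n1_{\alpha_{mn}}s_n$. In both cases $\mathbf G$ is invertible and nontrivial.

For the converse, let $\mathbf G=(g_{mn})$ be nontrivial, with inverse $(b_{nm})$, and let the $y_m$ be independent.

*Step 1: a doubly stochastic array.* The spaces $H_n=\{s_n[u]:u\in\ell^2\}$ are closed and mutually orthogonal. So are the spaces $H'_m=\{y_m[u]:u\in\ell^2\}$, and the two families have the same sum $H$. The orthogonal projections $P_n$ onto $H_n$ and $Q_m$ onto $H'_m$ satisfy
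$$P_n\,y_m[u]=s_n[\bar g_{mn}u],\qquad Q_m\,s_n[u]=y_m[\bar b_{nm}u].$$
Put $d_{mn}=g_{mn}b_{nm}$, the array known in control theory as the relative gain array. Then $Q_mP_nQ_m$ maps $y_m[u]$ to $y_m[\bar d_{mn}u]$. This operator is a positive contraction, and $u\mapsto y_m[u]$ is an isomorphism. The spectrum of a filter is its essential range, so $d_{mn}$ takes values in $[0,1]$.

On $H'_m$, the operators $Q_mP_nQ_m$ and $P_n$ have the same kernel. Hence $d_{mn}$ and $g_{mn}$ vanish on the same set. Using also $\mathbf G\mathbf G^{-1}=\mathbf G^{-1}\mathbf G=\mathbf I$, we have
$$\alpha_{mn}:=\{g_{mn}\ne0\}=\{d_{mn}>0\},\qquad\sum_md_{mn}=\sum_nd_{mn}=1.\tag{3}$$

*Step 2: splitting the sources.* Fix $m,n$. Write $P=P_n$, $Q=Q_m$, $d=d_{mn}$, $T=PQP$, $C=PQ-QP$, and $\gamma_{mn}=\{0<d<1\}$. Then $Ts_n[u]=s_n[du]$ and $T-T^2=-C^2P$. The variables $s_n[(d-d^2)u]$ are dense among the variables $s_n[1_{\gamma_{mn}}u]$. So the latter lie in the closed range of $C$.

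The variables $s_n[1_{\{d=1\}}u]$ are fixed by $T$, so they lie in $PH\cap QH$. The variables $s_n[1_{\{d=0\}}u]$ are annihilated by $T$, so they lie in $PH\cap(I-Q)H$. These two families are independent of each other, and both lie in $\ker C$.

By Lemma 1 below, the closed range of $C$ is Gaussian and independent of $\ker C$. Thus the three parts of $s_n$ are mutually independent, and
$$s_n\text{ is }\alpha_{mn}\text{-independent and has a }\gamma_{mn}\text{-Gaussian component.}\tag{4}$$

*Step 3: every $\gamma_{mn}$ is null.* By (3), the rows and columns of $(\alpha_{mn})$ are partitions. Some $\alpha_{mn}$ is proper because $\mathbf G$ is nontrivial. With (4), this gives (ii).

*Step 4: some $\gamma_{mn}$ is not null.* By (3), there are $n'\ne n$ and $\epsilon>0$ such that the band $\alpha=\{d_{mn}\ge\epsilon,\ d_{mn'}\ge\epsilon\}$ has positive measure. It is contained in $\gamma_{mn}\cap\gamma_{mn'}$.

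Let $R'_m$ be the covariance of $y_m$. The cross-covariance of $y_m$ and $s_n$ equals both $g_{mn}R_n$ and $R'_m\bar b_{nm}$. Therefore
$$g_{mn}R_n\bar g_{mn}=R'_md_{mn}.\tag{5}$$
The left side is symmetric, so $R'_m$ commutes with $d_{mn}$ and with its bounded Borel functions. The same holds for $d_{mn'}$. In particular, $R'_m$ commutes with $1_\alpha$.

Now (5) gives $1_\alpha g_{mn}R_n\bar g_{mn}1_{\alpha^c}=0$. We have $|g_{mn}|\ge\epsilon/\|b_{nm}\|_\infty$ on $\alpha$, and $g_{mn}\ne0$ on $\gamma_{mn}$. Hence $1_\alpha R_n1_{\gamma_{mn}\setminus\alpha}=0$. Uncorrelated parts of a Gaussian process are independent, so (4) shows that $s_n$ has an $\alpha$-Gaussian component.

Let $h_n$ be the invertible filter equal to $g_{mn}d_{mn}^{-1/2}$ on $\alpha$ and to $1$ elsewhere. By (5), the covariance of $1_\alpha h_ns_n$ is $1_\alpha R'_m$. The same statements hold for $n'$, so (i) holds with $h=h_n/h_{n'}$. ∎

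**Lemma 1 (Linear Score).** *Let $H$ be a closed space of real, zero-mean, square-integrable random variables. Let $P,Q$ be orthogonal projections of $H$ such that $PH$ is independent of $(I-P)H$ and $QH$ is independent of $(I-Q)H$. Then the closed range $\Gamma$ of $C=PQ-QP$ is a Gaussian space and is independent of $\ker C$.*

*Proof.* Put $\Phi(\xi)=E\{e^{i\xi}\}$ and $Z=\{\xi\in H:\Phi(\xi)\ne0\}$. Extend $\langle\eta,\zeta\rangle=E\{\eta\zeta\}$ bilinearly to the complexification of $H$. For $\xi\in Z$, define a vector $e(\xi)$ and an operator $D(\xi)$ by
$$-\partial_\eta\log\Phi(\xi)=\langle\xi+e(\xi),\eta\rangle,\qquad-\partial_\eta\partial_\zeta\log\Phi(\xi)=\langle\eta+D(\xi)\eta,\zeta\rangle.$$
The derivatives exist and are bounded forms, by the Cauchy–Schwarz inequality. Thus $e$ is the nonlinear part of the score, and $e(0)=0$, $D(0)=0$.

Let $P'=I-P$. Independence gives $\Phi(\xi)=\Phi(P\xi)\Phi(P'\xi)$. So $P\xi,P'\xi\in Z$ whenever $\xi\in Z$, and differentiation gives
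$$e(\xi)=Pe(P\xi)+P'e(P'\xi),\qquad D(\xi)=PD(P\xi)P+P'D(P'\xi)P'.$$
Applying these identities also at $P\xi$, we obtain
$$e(P\xi)=Pe(\xi),\qquad D(P\xi)=PD(\xi)=D(\xi)P.\tag{6}$$
The same holds for $Q$. We can therefore compute $D(PQ\xi)$ in two ways:
$$D(PQ\xi)=PQD(\xi)=D(\xi)PQ,\qquad D(PQ\xi)=D(Q\xi)P=D(\xi)QP.$$
Hence $D(\xi)$ vanishes on $\Gamma$ for every $\xi\in Z$.

Take $\xi\in Z$ and $\eta\in\Gamma$. On the maximal interval around $a=0$ on which $\xi+a\eta\in Z$, the vector $e(\xi+a\eta)$ has weak derivative $D(\xi+a\eta)\eta=0$. It is thus constant there, and
$$\Phi(\xi+a\eta)=\Phi(\xi)\exp\!\big(-a\langle\xi+e(\xi),\eta\rangle-\tfrac12a^2\|\eta\|^2\big).\tag{7}$$
The right side never vanishes, so by continuity the interval is $\mathbb R$. Thus $Z+\Gamma=Z$ and $e(\xi+\eta)=e(\xi)$.

Since $PQ\xi-QP\xi\in\Gamma$, (6) now gives
$$PQe(\xi)=e(PQ\xi)=e(QP\xi)=QPe(\xi).$$
So $Ce(\xi)=0$. As $C$ is skew-symmetric, its kernel is orthogonal to $\Gamma$. For $\xi\in Z\cap\ker C$, (7) therefore becomes
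$$\Phi(\xi+\eta)=\Phi(\xi)e^{-\|\eta\|^2/2}.$$
For $\xi\notin Z$, both sides are zero. The identity thus holds for all $\xi\in\ker C$ and $\eta\in\Gamma$, which proves the lemma. ∎

### A. Special Cases

*Stationary sources.* A stationary Gaussian component splits along every sub-band. Under (i), the two sources can therefore exchange a proper sub-band of $\alpha$, so (ii) holds. Hence (ii) alone decides identifiability. Two stationary sources are identifiable iff there is no proper band $\alpha$ for which both are $\alpha$-independent.

*Stable filters.* Suppose only mixing matrices with continuous transfer functions are admitted. If (i) fails, Step 4 shows that the continuous functions $d_{mn}$ take only the values $0$ and $1$. They are then constant, and $\mathbf G$ is trivial.

*Causal filters.* Suppose only causal mixing matrices are admitted, whose inverses need not be causal. A nonzero causal filter is nonzero almost everywhere [20, Thm. 17.18]. Cramer's rule, applied to a nonzero minor in $\mathbf A=\mathbf A'\mathbf G$, shows that each $\alpha_{mn}$ is null or full. A nontrivial $\mathbf G$ then has $\gamma_{mn}=\gamma_{mn'}=\mathbb T$ for some $m$ and $n\ne n'$. By (4), the sources are identifiable in this class whenever at most one is Gaussian, whatever their memory.

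## VI. Identification Conditions under a Bound on Memory

We now determine which sources can be $\alpha$-independent. The filters are again unrestricted, and stationarity is not assumed.

**Definition 2 (Quasi-analytic memory).** A source has *quasi-analytic memory* if $\sup_tE|s(t)|^r<\infty$ for some $r>2$ and $\mu(\tau)=O(e^{-\rho(\tau)})$ for some quasi-analytic rate $\rho$.

Exponentially decaying memory qualifies. We call a source *cyclostationary* if $R(t+p,t'+p)=R(t,t')$ for some integer $p\ge1$ and all $t,t'$. This includes stationary sources.

**Theorem 2 (Independent Bands).** *A source with quasi-analytic memory is $\alpha$-independent for some proper band $\alpha$ iff it is Gaussian and cyclostationary.*

*Proof.* If $R$ has period $p$, it commutes with the filter $\cos p\omega$. It then commutes with the spectral projection $1_\alpha$, where
$$\alpha=\{\omega:\cos p\omega>0\}.\tag{8}$$
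A Gaussian source with this covariance is therefore $\alpha$-independent.

Conversely, let $s$ be $\alpha$-independent with $\alpha$ proper, and put $\Phi(u)=E\{e^{is[u]}\}$. Fix $u$ supported in $[-t_0,t_0]$ with $\Phi(u)\ne0$, and write $U=e^{is[u]}$. The Hessian of $-\log\Phi$ at $u$ is a bounded form on $\ell^2$, with matrix
$$K_u(t,t')=\frac{E\{s(t)s(t')U\}}{\Phi(u)}-\frac{E\{s(t)U\}\,E\{s(t')U\}}{\Phi(u)^2}.$$
It has three properties.

First, the factorization $\Phi(u)=\Phi(1_\alpha u)\Phi(1_{\alpha^c}u)$ holds on all of $\ell^2$, so $1_\alpha K_u1_{\alpha^c}=0$.

Second, let $\tau=t'-t>6t_0$. Either $t'\ge\tau/2$ or $t\le-\tau/2$. In the first case, $t'$ is at least $\tau/3$ later than both $t$ and the support of $u$. In the second, $t$ is at least $\tau/3$ earlier than both $t'$ and that support. The isolated sample has mean zero, so (F1) applies to both terms of $K_u$ and gives
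$$K_u(t,t')=O\big(e^{-(1-2/r)\rho(|t-t'|/3)}\big).$$
The remaining entries are uniformly bounded, so this estimate holds for all $t,t'$.

Third, fix $k$ and let $t\to\infty$. Since $s(t)s(t+k)$ is bounded in $L^{r/2}$ and $|U|=1$, (F1) gives $K_u(t,t+k)-R(t,t+k)\to0$.

By the first two properties and Lemma 2 below, every diagonal of $K_u$ is periodic, with a period that depends only on $\alpha$. This applies to $K_0=R$ as well. By the third property, $K_u=R$.

Now let $u$ be any finitely supported sequence. The function $a\mapsto\log\Phi(au)$ has second derivative $-u^{\mathsf T}Ru$ on the maximal interval around zero where $\Phi(au)\ne0$. So $\Phi(au)=\exp(-a^2u^{\mathsf T}Ru/2)$ there, and by continuity the interval is $\mathbb R$. Hence $s$ is Gaussian, and we have shown that $R$ is periodic. ∎

**Lemma 2.** *For each proper band $\alpha$ there is an integer $p\ge1$ with the following property. Let $K$ be a complex matrix with $K(t,t')=O(e^{-\rho(|t-t'|)})$ for a quasi-analytic rate. If $1_\alpha K1_{\alpha^c}=0$, then $K(t+p,t'+p)=K(t,t')$ for all $t,t'$.*

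*Proof.* The set $\Lambda=\{\lambda:|(\alpha+\lambda)\setminus\alpha|=0\}$ is the closed group of translations that preserve $\alpha$. It is not all of $\mathbb T$, because $\alpha$ is proper. So it consists of the multiples of $2\pi/p$ for some $p$.

The band need not contain an interval, so we first find subsets that tolerate infinitely many translations. Fix $\epsilon>0$. Translation is continuous in $L^1(\mathbb T)$, so there are distinct $\theta_j\to0$ with $\sum_j|\alpha\triangle(\alpha-\theta_j)|\le\epsilon$. Put
$$B=\alpha\cap\bigcap_j(\alpha-\theta_j),\qquad B'=\alpha^c\cap\bigcap_j(\alpha^c-\theta_j).$$
Then $|\alpha\setminus B|\le\epsilon$ and $|\alpha^c\setminus B'|\le\epsilon$. Let $v,w$ be the complex sequences with $\hat v=1_B$ and $\hat w=1_{B'}$. For integers $l,l'$, define
$$F(\theta)=\sum_{t,t'}\overline{e^{i\theta t}v(t-l)}\,K(t,t')\,e^{i\theta t'}w(t'-l')=\sum_kf_ke^{ik\theta},$$
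where
$$f_k=\sum_tK(t,t+k)\,\bar v(t-l)\,w(t+k-l').$$
By the Cauchy–Schwarz inequality, the sums converge absolutely and $f_k=O(e^{-\rho(|k|)})$.

At $\theta=\theta_j$, the two modulated sequences have spectra $B+\theta_j\subset\alpha$ and $B'+\theta_j\subset\alpha^c$. Hence $F(\theta_j)=0$ for every $j$, and (F2) gives $f_k=0$ for all $k,l,l'$.

Fix $k$ and take $l'=l+k$. This shows that $z_\epsilon=\bar vw$ belongs to the closed ideal
$$\mathcal I=\Big\{z\in\ell^1:\sum_tK(t,t+k)z(t-l)=0\text{ for all }l\Big\}.$$
By Parseval's identity,
$$\hat z_\epsilon(\lambda)=|B'\cap(B+\lambda)|\ge|(\alpha+\lambda)\setminus\alpha|-2\epsilon.$$
The ideal does not depend on $\epsilon$, so its common zeros lie in the finite set $\Lambda$. The transform of $\delta_0-\delta_p$ vanishes on $\Lambda$. By (F3) this sequence belongs to $\mathcal I$, which says that the $k$th diagonal has period $p$. ∎

Theorems 1 and 2 together give conditions that no longer refer to bands.

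**Theorem 3 (Nonidentifiability with Quasi-Analytic Memory).** *Sources with quasi-analytic memory are not identifiable iff two of them, $s_n$ and $s_{n'}$, are Gaussian and either*

*(a) $R_{n'}=hR_n\bar h$ for an invertible filter $h$, or*

*(b) both are cyclostationary.*

*In particular, stationary sources with quasi-analytic memory are identifiable iff at most one is Gaussian.*

*Proof.* Case (a) is condition (i) with $\alpha=\mathbb T$. In case (b), take a common period $p$. Exchanging the band (8) between the two sources gives (ii).

Conversely, suppose that (i) holds with a proper band, or that (ii) holds. In (ii), a row that contains one proper band contains two. In either case, two different sources each split along a proper band, and Theorem 2 gives (b). ∎

Condition (a) is the convolutive form of the proportional covariance condition for instantaneous mixtures [1, Thm. 4]. Condition (b) has no instantaneous counterpart. It describes exactly when the outputs can be permuted differently at different frequencies without losing independence.

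## VII. Underdetermined and Noisy Mixtures

In this section the number of sources is unrelated to the number of sensors. The model is
$$\mathbf x=\sum_{n=1}^N\mathbf a_ns_n+\boldsymbol\nu.\tag{9}$$
Each $\mathbf a_n$ is a column of $L$ filters that is nonzero almost everywhere. The noise $\boldsymbol\nu$ is Gaussian and independent of the sources, with an arbitrary bounded covariance across sensors and time. Two columns are *parallel* if they span the same line in $\mathbb C^L$ at almost every frequency.

**Theorem 4 (Identification of the Mixing Filters).** *Let $s_1$ be non-Gaussian, with quasi-analytic memory and $\sup_tE|s_1(t)|^r<\infty$ for every $r$. Suppose no other $\mathbf a_n$ is parallel to $\mathbf a_1$. Then every model of the form (9) with the same law has a column parallel to $\mathbf a_1$.*

*Proof.* We begin with the classical finite difference method [3]. Let $\mathbf c_1,\dots,\mathbf c_J$ list $\mathbf a_2,\dots,\mathbf a_N$ and all columns of the second model. Suppose none is parallel to $\mathbf a_1$.

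For $j\le J$, let $\mathbf q_j(\omega)$ be the orthogonal projection of $\mathbf a_1(\omega)$ onto $\mathbf c_j(\omega)^\perp$. For $j>J$, let $\mathbf q_j=\mathbf a_1$. These are columns of filters. The filter $h_j=\mathbf a_1^*\mathbf q_j=\|\mathbf q_j\|^2$ is nonzero on a band $\beta_j$ of positive measure, and $\beta_j=\mathbb T$ for $j>J$.

Equality of the two laws gives, for small $\mathbf v\in(\ell^2)^L$,
$$\log E\{e^{is_1[\mathbf a_1^*\mathbf v]}\}=\sum_{j=1}^J\psi_j(\mathbf c_j^*\mathbf v)+\psi_0(\mathbf v).$$
Here $\psi_0$ is a quadratic form, and each other $\psi_j$ is, up to sign, the log characteristic function of a source.

Fix $r\ge\max(J+1,3)$ and $u_1,\dots,u_r\in\ell^2$, and substitute $\mathbf v=\sum_{j=1}^rz_j\mathbf q_ju_j$ with small real $z_j$. The term $\psi_j$ does not depend on $z_j$. So the mixed difference in $z_1,\dots,z_r$ annihilates the right side.

By Appendix B, the left side is smooth and the joint cumulant $\kappa(u_1,\dots,u_r)$ of $s_1[u_1],\dots,s_1[u_r]$ is a bounded multilinear form. Letting the difference steps tend to zero gives $\kappa(h_1u_1,\dots,h_ru_r)=0$. By density,
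$$\kappa(1_{\beta_1}u_1,\dots,1_{\beta_{r-1}}u_{r-1},\delta_t)=0\quad\text{for all }t.$$

Fix $t$, and let $F$ be the Fourier transform of the array
$$(k_1,\dots,k_{r-1})\mapsto\kappa(\delta_{t+k_1},\dots,\delta_{t+k_{r-1}},\delta_t).$$
Then $F$ vanishes almost everywhere on $\beta_1\times\dots\times\beta_{r-1}$. By (10) in Appendix B, it meets the decay hypothesis of (F2) in each variable separately. Fubini's theorem and (F2) let us replace each $\beta_j$ by $\mathbb T$ in turn, so $F=0$.

Thus all cumulants of $s_1$ of sufficiently high order vanish. By (F4), $s_1$ is Gaussian, which is a contradiction. ∎

Consider now the class of models in which every source meets these assumptions and no two columns are parallel. In this class, the law of $\mathbf x$ determines $N$. It also determines the columns up to scalar functions of frequency and a single permutation. Two sensors suffice for any $N$.

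## VIII. Sharpness of the Bound and Examples

### A. Sources Beyond the Bound

The next theorem shows that condition (1) cannot be weakened.

**Theorem 5 (Sharpness).** *Let $\rho$ be a rate for which the integral in (1) is finite. There is a strictly stationary non-Gaussian source, with all moments and $\mu(\tau)=O(e^{-\rho(\tau)})$, that has an $\alpha$-Gaussian component on a proper band. Two independent copies of it are not identifiable, even when all transfer functions are required to be smooth.*

*Proof.* We use Ingham's product [21] to construct a band-limited sequence with fast decay. Put $\sigma(\tau)=\rho(3\tau)+3\log(1+\tau)$ and $t_j=\min\{\tau\ge1:\sigma(\tau)\ge j\}$. Then
$$\sum_{j\ge1}\frac1{t_j}=\int_1^\infty\frac{\lfloor\sigma(\tau)\rfloor}{\tau^2}\,d\tau<\infty.$$
Choose $J$ with $e\sum_{j\ge J}1/t_j\le1$, and let
$$k(t)=\prod_{j\ge J}\frac{\sin(et/t_j)}{et/t_j},\qquad k(0)=1.$$
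Each factor with $t_j\le|t|$ has modulus at most $1/e$. So $|k(t)|\le e^{J-\sigma(|t|)}$ for $|t|\ge1$. Also, $k$ is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-1,1]$. Hence $\hat k$ vanishes on $\alpha=\{1<|\omega|\le\pi\}$.

Let $w$ be standard white Gaussian noise, let $\varepsilon$ be an independent iid sequence of fair signs, and put
$$s(t)=w(t)+\sum_lk(t-l)\varepsilon(l).$$
This source has spectral density $1+|\hat k|^2$ and all moments. The fourth cumulant of $s(t)$ is $-2\sum_lk(l)^4\ne0$. Since $1_\alpha s=1_\alpha w$, the source has an $\alpha$-Gaussian component.

To bound its memory, fix an integer $b\ge1$. Define $\tilde s(t)$ by keeping only the terms with $l<0$ when $t\le-b$, and only those with $l\ge0$ when $t\ge b$. These two halves of $\tilde s$ are independent.

Given $\varepsilon$, both $s$ and $\tilde s$ are Gaussian on $\{|t|\ge b\}$ with identity covariance. Their means differ in $\ell^2$ norm by at most
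$$\sum_{|t|\ge b}\ \sum_{|l|\ge|t|}|k(l)|=O(e^{-\rho(3b)}).$$
By Pinsker's inequality, this also bounds the total variation distance between their laws. Since $\mu(2b)$ is at most three times that distance, the choice $b=\lfloor\tau/2\rfloor$ gives $\mu(\tau)=O(e^{-\rho(\tau)})$.

Finally, let $\mathbf s$ consist of two independent copies of $s$. Let $\mathbf G(\omega)$ be the rotation through an angle $\vartheta(\omega)\in[0,\pi/4]$, where $\vartheta$ is smooth, even, not identically zero, and supported in $\alpha$. This matrix preserves the law of the Gaussian part and leaves the other part unchanged. So $\mathbf G\mathbf s$ has the law of $\mathbf s$, although $\mathbf G$ is nontrivial. ∎

Thus each of Theorems 2, 3 and 4 fails for every rate that violates (1). For example, memory $O(e^{-\tau/\log\tau})$ guarantees that non-Gaussian sources are identifiable, while memory $O(e^{-\tau/\log^2\tau})$ does not.

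### B. Amplitude-Modulated Noise

Let $s_n(t)=\sigma_n(t)w_n(t)$, with independent standard white Gaussian noises $w_n$.

Suppose first that the $\sigma_n$ are independent, stationary, irreducible and aperiodic Markov chains, independent of the noises, each on a finite set of at least two positive values. The sources are white and non-Gaussian, and their memory decays exponentially. By Theorem 3 they are identifiable, even if they all have the same law.

Suppose instead that $N=2$ and $\sigma_n(t)^2=2+\cos\lambda_nt$, with distinct $\lambda_1,\lambda_2\in(0,\pi)$. Both sources are Gaussian. Every diagonal of $hR_1\bar h$ is a combination of $1$ and $e^{\pm i\lambda_1t}$, so condition (a) fails. By (b), the sources are identifiable iff at least one of $\lambda_1/2\pi$ and $\lambda_2/2\pi$ is irrational.

### C. A Permutation Involving Three Sources

Unlike the alignment condition stated in [1, Thm. 2], condition (ii) cannot be checked on pairs of sources. Partition $\mathbb T$ into six proper bands $\beta_\pi$, indexed by the permutations $\pi$ of $\{1,2,3\}$. With nine independent iid sequences of fair signs, put
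$$\alpha_{mn}=\bigcup_{\pi(n)=m}\beta_\pi,\qquad s_n=\sum_m1_{\alpha_{mn}}\varepsilon_{mn}.$$
Condition (ii) holds, so these three white sources are not identifiable.

Suppose $s_n$ is $\alpha$-independent and $\alpha$ cuts some $\alpha_{mn}$ into two parts of positive measure. Take nonzero $u,v\in\ell^2$ with spectra in the two parts. The joint cumulant of $s_n[u],s_n[u],s_n[v],s_n[v]$ is $-2\sum_tu(t)^2v(t)^2$. This is nonzero after a suitable time shift of $v$, contradicting independence.

So the only proper bands along which $s_n$ splits are the $\alpha_{mn}$ and their complements. Two distinct permutations of three letters agree in at most one place, so no two sources share such a band. By the stationary case in Section V-A, every pair of these sources is identifiable.

## IX. Conclusion

We have given necessary and sufficient conditions for identifying convolutively mixed sources, without assuming linearity, stationarity or finite filters. With datasets replaced by frequency bands, the Gaussian and independent components introduced in [1] account for every ambiguity. For stationary sources with a moment of order above two, the rule that at most one source may be Gaussian holds for exactly those memory rates that satisfy (1).

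These results concern the law of the observations and give no estimation rates. Sources of infinite variance and degenerate covariances are not covered. For underdetermined mixtures, an exact condition that allows Gaussian sources remains open.

## Appendix A: Derivation of (F2)

The Denjoy–Carleman theorem [20, Thm. 19.11] has the following form. Let $(m_j)$ be log-convex with $m_0=1$, let $q(\tau)=\sup_j\tau^j/m_j$, and suppose that $\int_0^\infty(1+\tau^2)^{-1}\log q(\tau)\,d\tau=\infty$. If $\|F^{(j)}\|_\infty=O(m_j)$ and $F$ vanishes with all its derivatives at one point, then $F=0$.

Put $\varphi(x)=\frac12(\rho(e^x)-\rho(1))$ and $\varphi^*(y)=\sup_{x\ge0}(xy-\varphi(x))$. The function $\varphi^*$ is finite, convex and nondecreasing on $[0,\infty)$, and $\varphi^*(0)=0$. Let $m_j=e^{\varphi^*(j)}$. Since $\sum_ke^{-\rho(|k|)/2}<\infty$, the series $F$ in (F2) satisfies $\|F^{(j)}\|_\infty=O(m_j)$.

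For $x\ge0$, let $y\ge0$ be a subgradient of $\varphi$ at $x$, and let $j=\lfloor y\rfloor$. Then
$$\log q(e^x)\ge jx-\varphi^*(j)\ge(y-1)x-\varphi^*(y)=\varphi(x)-x.$$
By (1), the integral diverges. A smooth function vanishes to infinite order at an accumulation point of its zeros, so $F=0$.

## Appendix B: Cumulant Bounds

Let $s$ have uniformly bounded moments of each order and $\mu(\tau)=O(e^{-\rho(\tau)})$. Take $r\ge2$ times $t_1,\dots,t_r$ with diameter $\Delta>0$. A gap of length at least $\Delta/r$ divides them into two nonempty groups.

The joint cumulant is a polynomial in the mixed moments. By (F1) with $p=q=4$, each mixed moment differs by $O(\mu(\Delta/r)^{1/2})$ from the value it would have if the two groups were independent. The cumulant would then be zero. Hence
$$|\kappa(\delta_{t_1},\dots,\delta_{t_r})|\le c_r\,e^{-\rho(\Delta/r)/2}.\tag{10}$$

This bound is summable over the offsets $t_j-t_1$. For finitely supported sequences, Hölder's inequality therefore gives
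$$|\kappa(u_1,\dots,u_r)|\le c'_r\prod_j\|u_j\|_{\ell^r}\le c'_r\prod_j\|u_j\|_{\ell^2}.$$
Expressing moments through cumulants shows that $u\mapsto s[u]$ is bounded from $\ell^2$ into $L^p$ for every finite $p$. So the bound, and the expansion of $\kappa$ in the entries (10), extend to all $u_j\in\ell^2$.
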